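# On Entanglement-Assisted Joint Detection and Decoding over Classical Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shared entanglement does not increase the capacity of a discrete memoryless channel. We show that this can fail when the receiver must also decide whether a packet was sent, with exponentially small probabilities of false alarm and misdetection. We give nonasymptotic achievability and converse bounds for entanglement-assisted codes and apply them to the $q$-ary erasure channel. We assume that codewords do not contain the idle symbol, and that an idle frame yields uniform symbols that are erased at least as often as transmitted ones. For all feasible positive exponents, we determine the unassisted capacity. We also upper-bound the assisted capacity in terms of a number $r\in[1,q]$ that acts as a fractional alphabet size. The bound is attained whenever $rI$ is a sum of $q$ projectors, and for all $r\in[2,q-2]$ if $q\ge5$. Entanglement strictly increases the capacity for every noninteger $r<q-1$. Finally, we construct channels on which, for suitable exponents, the gain factor is arbitrarily large.

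## I. Introduction

In sporadic communication, a receiver cannot take it for granted that a frame contains a packet. The codebook must then be easy to tell from noise as well as easy to decode, and this costs rate. Lancho, Östman, and Durisi [1] bounded the cost at finite blocklength. Their converse extends the metaconverse, and their codes let the two terminals share randomness.

Without the detection requirement, replacing shared randomness by shared entanglement leaves the capacity unchanged [2], and even the metaconverse remains valid [3]. We ask whether entanglement is equally powerless in the model of [1]: can it increase the capacity of a classical point-to-point channel when packets must be detected?

*Prior Art:* A joint detection and decoding scheme is judged by its probabilities of false alarm (FA), misdetection (MD), and inclusive error (IE). Wang *et al.* [4] bounded the tradeoff between the rate and the FA and MD exponents, and determined it when the MD exponent is zero. Weinberger and Merhav [5] found the optimal receiver for a given code and the exponents of constant-composition ensembles. Finite-blocklength bounds appear in [1], [6]. None of these works considers entanglement.

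Entanglement is known to increase the zero-error capacity [7], the capacity of channels whose state is known causally at the transmitter [8], and the capacity of some multiple-access and relay channels [9], [10]. Our setting has one transmitter, no channel state, and no zero-error requirement. We know of no earlier capacity gain in it.

Our constructions borrow two ideas. The first is the decomposition of a multiple of the identity into projectors [11], which was applied to quantum correlations in [12]. The second is the hidden-matching separation between quantum and classical one-way communication, together with its analysis by hypercontractivity [13].

*Contributions:* We give nonasymptotic bounds for entanglement-assisted joint detection and decoding (Theorems 1 and 2). We then study capacity under prescribed FA and MD exponents, for codewords that do not contain the idle symbol.

Theorem 3 treats the $q$-ary erasure channel whose idle output is uniform and erased at least as often as a transmitted symbol. An optimal unassisted code restricts each channel use to a subalphabet, time-sharing between two consecutive sizes. Entanglement allows subalphabets of *noninteger* size, which are strictly better than time sharing. Whenever the required size can be realized, the resulting code is optimal among all assisted codes. In a ternary example, one Bell pair per channel use raises the capacity by 16%.

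Theorem 4 gives channels and exponents for which assisted codes retain almost all of the Shannon capacity and unassisted codes almost none. We do not settle whether entanglement helps on the binary-input Gaussian channel evaluated in [1].

*Notation:* Logarithms are natural, $\bar s=1-s$, and $d(\cdot\|\cdot)$ is the binary relative entropy. Quantum systems are finite-dimensional, and distributions are identified with diagonal states. The symbols $H$, $I(\cdot;\cdot)$, and $D$ denote the von Neumann entropy, mutual information, and relative entropy. We write $\rho^0$ for the projector onto the support of $\rho$, and take inverses on supports. The quantum version of the $\alpha$ function of [1] is

$$\alpha_\beta(\rho,\tau)=\min\{\operatorname{tr}\rho(I-T):\ 0\preceq T\preceq I,\ \operatorname{tr}\tau T\le\beta\}.$$

## II. System Model

The channel $W$ is memoryless, with finite alphabets $\mathcal X$ and $\mathcal Y$, and a frame consists of $n$ channel uses. In an idle frame, the output has law $Q^n$. As in the numerical study of [1], the idle symbol is not used inside codewords.

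An *assisted code* with $M$ messages has three parts:

- a state on systems $A$ and $B$, held by the transmitter and the receiver, and independent of the message and of the transmitter's activity;
- for each message $m$, a measurement on $A$ whose outcome $\mathbf X\in\mathcal X^n$ is transmitted;
- for each $\mathbf y\in\mathcal Y^n$, a measurement on $B$ with outcome $\hat m\in\{0,1,\dots,M\}$, where $0$ means "idle."

An *unassisted code* is the special case in which $A$ and $B$ are copies of a classical random variable $U$.

The FA probability is the probability that $\hat m\ne0$ in an idle frame. For a uniformly distributed message, the MD probability is that of $\hat m=0$, and the IE probability is that of $\hat m\ne m$. In an $(M,n,\epsilon_{\rm FA},\epsilon_{\rm MD},\epsilon_{\rm IE})$-code, they are at most $\epsilon_{\rm FA}$, $\epsilon_{\rm MD}$, and $\epsilon_{\rm IE}$.

A rate $R$ is *achievable* with exponents $(E_{\rm FA},E_{\rm MD})$ if there are codes with

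$$M\ge e^{nR-o(n)},\quad \epsilon_{\rm FA}\le e^{-nE_{\rm FA}+o(n)},\quad \epsilon_{\rm MD}\le e^{-nE_{\rm MD}+o(n)},\quad \epsilon_{\rm IE}\to0 .$$

By a diagonal argument, the set of achievable triples is closed. For given exponents, $C_{\rm ea}$ and $C_{\rm cl}$ denote the largest rates achievable by assisted and by unassisted codes.

## III. Nonasymptotic Bounds

### A. Achievability

Fix a distribution $P_{\mathbf X}$ on $\mathcal X^n$ and states $\sigma_{\mathbf x}$ on $\mathbb C^N$ with mean $\sigma$. Let $\omega_{\mathbf{XY}B}$ be the state in which $\mathbf X\sim P_{\mathbf X}$, $\mathbf Y$ is the channel output, and $B$ is in state $\sigma_{\mathbf X}$. The next bound is an assisted counterpart of [1, Th. 1]. Its encoder combines binning [14] with remote state preparation [15].

**Theorem 1.** *Let $M,K$ be positive integers, $\theta>0$, and $\delta,\delta_1,\delta_2\in(0,1)$. Put $a=\alpha_{\delta_1}(\omega_{\mathbf YB},Q^n\otimes\sigma)$. There is an assisted code with $M$ messages, $\epsilon_{\rm FA}\le2\delta_1$, $\epsilon_{\rm MD}\le2a$, and*

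$$\begin{aligned}\epsilon_{\rm IE}\le{}&\delta+P_{\mathbf X}[\theta\sigma_{\mathbf X}\not\preceq\sigma]+Ne^{-K\theta\delta^2/3}+2\sqrt a\\&+2\alpha_{\delta_2}(\omega_{\mathbf{XY}B},\omega_{\mathbf X}\otimes\omega_{\mathbf YB})+4MK\delta_2 .\end{aligned}\tag{1}$$

*Proof:* See Appendix A.

For a single-letter ensemble $(P,\{\sigma_x\})$ with mean $\sigma$, put $\omega_y=\sum_xP(x)W(y|x)\sigma_x$ and

$$R_0=I(X;YB)-\mathbb E\log\|\sigma^{-1/2}\sigma_X\sigma^{-1/2}\|,\qquad \Psi_s=-\log\sum_yQ(y)^{\bar s}\operatorname{tr}[\omega_y^s\sigma^{\bar s}],\tag{2}$$

where $\|\cdot\|$ is the operator norm.

**Corollary 1.** *Fix $s\in[0,1)$, and let $(R,\Psi)$ be a convex combination of the pairs $(R_0,\Psi_s)$ of two ensembles. If $R>0$ and $\bar sE_{\rm FA}+sE_{\rm MD}\le\Psi$, then $C_{\rm ea}\ge R$. If the states are one-dimensional, then also $C_{\rm cl}\ge R$.*

*Proof:* See Appendix A.

### B. Converse

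Given a code, let $\omega_{\mathbf{XY}B}$ now be the joint state of the codeword, the output, and the receiver's system in an active frame. Let $\omega^V$ be the same state with $W^n$ replaced by a channel $V$ from $\mathcal X^n$ to $\mathcal Y^n$.

**Theorem 2.** *Every assisted $(M,n,\epsilon_{\rm FA},\epsilon_{\rm MD},\epsilon_{\rm IE})$-code satisfies*

$$(1-\epsilon_{\rm IE})\log M\le I(\mathbf X;\mathbf Y|B)+\log2.\tag{3}$$

*Moreover, suppose that $V\le e^{\gamma}W^n$ with $e^\gamma\epsilon_{\rm MD}<1$, and that $Q'$ is a distribution with $Q'\le e^{\gamma'}Q^n$. Then*

$$\log\frac1{\epsilon_{\rm FA}}\le\gamma'+\frac{D(\omega^V_{\mathbf YB}\|Q'\otimes\omega_B)+\log2}{1-e^\gamma\epsilon_{\rm MD}}.\tag{4}$$

*For an unassisted code, $V$ may also depend on $U$.*

*Proof:* See Appendix B.

*Remark 1:* If $Q$ has full support, a gain requires $E_{\rm MD}>0$. Let $P$ be the average input marginal. Then

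$$D(\omega_{\mathbf YB}\|Q^n\otimes\omega_B)+I(\mathbf X;\mathbf Y|B)=nD(W\|Q|P).$$

Taking $V=W^n$ and $Q'=Q^n$ therefore gives $C_{\rm ea}\le\max_P\min\{I(P,W),D(W\|Q|P)-E_{\rm FA}\}$. When $E_{\rm MD}=0$, an unassisted code attains this rate by testing every codeword against noise (cf. [4]).

## IV. Capacity Results

### A. The Erasure Channel

Let $\mathcal X=\{1,\dots,q\}$ with $q\ge2$. The channel delivers its input with probability $\lambda$ and outputs "?" otherwise. In an idle frame, it outputs a uniform symbol with probability $\lambda_0$ and "?" otherwise. We assume $0<\lambda_0\le\lambda<1$. For $\lambda_0=\lambda$, the idle symbol acts as a random input, so excluding it from codewords is no restriction.

For $s\in[0,1]$ and $t\in\mathbb R$, define

$$\psi_s(t)=\min_{0\le\nu\le\lambda}\Big\{s\,d(\nu\|\lambda)+\bar s\big[d(\nu\|\lambda_0)+\nu(\log q-t)\big]\Big\}.\tag{5}$$

This function is concave in each argument. For $t\le\log q$, the constraint $\nu\le\lambda$ can be dropped, and

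$$\psi_s(t)=-\log\Big[(1-\lambda)^s(1-\lambda_0)^{\bar s}+\lambda^s(\lambda_0e^t/q)^{\bar s}\Big].\tag{6}$$

For $s<1$, (6) is strictly concave and strictly decreasing in $t$. Let $\hat\psi_s$ be its piecewise-linear interpolation at $t=\log1,\log2,\dots,\log q$.

Let $t^*$ be the largest $t\in[0,\log q]$ such that

$$\bar sE_{\rm FA}+sE_{\rm MD}\le\psi_s(t)\quad\text{for some }s\in[0,1].\tag{7}$$

Define $\hat t$ in the same way from $\hat\psi_s$. We call the exponents *feasible* if $t=0$ satisfies (7). The proof below shows that no rate is achievable with infeasible positive exponents.

Finally, let $\Sigma_q$ be the closure of the set of $r\ge1$ for which $rI$ is a sum of $q$ orthogonal projectors in some finite dimension. It contains:

- the integers $1,\dots,q$;
- $q/(q-1)$, from the vertices of a regular simplex in $\mathbb R^{q-1}$;
- $j+\frac12$ for $1\le j\le q-2$, from three equiangular lines in the plane, $j-1$ identities, and zeros;
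- for $q\ge5$, the interval with endpoints $(q\pm\sqrt{q^2-4q})/2$, which contains $[2,q-2]$.

The last item follows from [11], where every rational number in that interval is shown to have a finite-dimensional decomposition.

**Theorem 3.** *Let $E_{\rm FA},E_{\rm MD}>0$ be feasible, and put $r=e^{t^*}$. Then:*

*(a) $C_{\rm cl}=\lambda\hat t$.*

*(b) $C_{\rm ea}\le\lambda\log r$, with equality if $r\in\Sigma_q$.*

*(c) $C_{\rm ea}>C_{\rm cl}$ if $r<q-1$ and $r$ is not an integer.*

*Proof:* See Appendix C.

The gain has a simple origin. If only $j$ symbols are used, each delivered symbol carries $\log j$ nats, and a noise symbol passes the receiver's membership test with probability $j/q$. Now suppose that projectors $\Pi_x$ sum to $rI$, and that the transmitter steers $B$ into the range of $\Pi_x$ when it sends $x$. On receiving $y$, the receiver measures $\Pi_y$. A delivered symbol always passes, a noise symbol passes with probability $r/q$, and each delivered symbol carries $\log r$ nats. Since $\psi_s$ is strictly concave, this beats time sharing between integer sizes.

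*Remark 2:* The gain does not depend on zeros in the transition matrix. Part (c) also holds for $W_\varepsilon=(1-\varepsilon)W+\varepsilon Q$ when $\varepsilon>0$ is small enough. Indeed, a receiver for $W$ can simulate $W_\varepsilon$ without changing the idle law, so $C_{\rm cl}$ does not increase. In the proof of (c), the exponent constraint holds strictly, so we may take $s>0$. Both quantities in (2) are then continuous in $\varepsilon$.

### B. Numerical Results for the Erasure Channel

If $E_{\rm MD}\ge-\log(1-\lambda)$, then (5) gives $\psi_s-sE_{\rm MD}\le\bar s\psi_0$, so $s=0$ is optimal. For $E_{\rm FA}=\psi_0(\log r)$ with $1\le r\le2$, we obtain

$$C_{\rm cl}=\lambda\log2\cdot\frac{\psi_0(0)-\psi_0(\log r)}{\psi_0(0)-\psi_0(\log2)}.$$

The table takes $\lambda=0.9$, $\lambda_0=0.1$, $E_{\rm MD}=\log10$, and $r=q/(q-1)$. Capacities are in bits per channel use.

| $q$ | $r$ | $E_{\rm FA}$ | $C_{\rm cl}$ | $C_{\rm ea}$ | Ratio |
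|---|---|---|---|---|---|
| 3 | 3/2 | 0.0513 | 0.454 | 0.526 | 1.16 |
| 4 | 4/3 | 0.0690 | 0.303 | 0.374 | 1.23 |
| 8 | 8/7 | 0.0896 | 0.129 | 0.173 | 1.34 |

The first row needs shared randomness and one Bell pair per channel use. If $\lambda_0\to0$ and then $q\to\infty$, with $r=q/(q-1)$, the ratio tends to $\log_2e\approx1.44$.

### C. An Unbounded Gain

**Theorem 4.** *For every $\eta\in(0,1)$, there are a discrete memoryless channel with Shannon capacity $C>0$, an idle law $Q$, and finite positive exponents such that*

$$C_{\rm cl}\le\eta C\qquad\text{and}\qquad C_{\rm ea}\ge(1-\eta)C.$$

*Proof:* See Appendix D.

## V. Conclusion

Under exponential FA and MD constraints, entanglement can increase the capacity of a classical point-to-point channel, and no universal factor limits the gain. On the erasure channel of Section IV-A, we found the unassisted capacity for all feasible positive exponents, and the assisted capacity whenever $r\in\Sigma_q$. For $r\notin\Sigma_q$, we have only bounds on the assisted capacity. Whether entanglement helps on any binary-input channel remains open.

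## Appendix A: Proofs of Theorem 1 and Corollary 1

*Encoder.* We may assume that $\sigma$ is invertible. The terminals share the state $\sum_i|i\rangle\otimes\sigma^{1/2}|i\rangle$. A measurement element $F^{\mathsf T}$ on $A$ then leaves the subnormalized state $\sigma^{1/2}F\sigma^{1/2}$ on $B$. They also share independent codewords $\mathbf c_0$ and $\mathbf c_{m,k}$, for $m\le M$ and $k\le K$, drawn from $P_{\mathbf X}$. Put

$$G_{m,k}=\theta\,\sigma^{-1/2}\sigma_{\mathbf c_{m,k}}\sigma^{-1/2}\;\mathbb 1[\theta\sigma_{\mathbf c_{m,k}}\preceq\sigma],\qquad F_{m,k}=\frac{G_{m,k}}{(1+\delta)K\theta}.$$

If $\sum_kF_{m,k}\preceq I$, the transmitter measures $\{F_{m,k}^{\mathsf T}\}_k$, completed by a failure outcome, and sends $\mathbf c_{m,k}$ on outcome $k$. Otherwise it declares failure. On failure, it sends $\mathbf c_0$.

The matrices $G_{m,k}$ are independent, lie between $0$ and $I$, and have mean at most $\theta I$. By the matrix Chernoff bound [16], the event $\sum_kF_{m,k}\not\preceq I$ has probability at most $Ne^{-K\theta\delta^2/3}$. Outside this event, each $k$ with $F_{m,k}\ne0$ occurs with probability $1/((1+\delta)K)$ and leaves $B$ exactly in the state $\sigma_{\mathbf c_{m,k}}$.

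Hence the first three terms of (1) bound the failure probability. Moreover, the probability of success together with any event is at most the probability of that event in the *ideal* experiment, where $k$ is uniform and $B$ is prepared in $\sigma_{\mathbf c_{m,k}}$.

*Detector.* Let $T$ attain $a$; we may take it block diagonal in $\mathbf y$. The receiver applies $T$ to $(\mathbf Y,B)$, with Kraus operators $\sqrt T$ and $\sqrt{I-T}$. It also prepares a system $B'$ in the state $\sigma_{\mathbf c_0}$ and applies $T$ to $(\mathbf Y,B')$. It declares a packet if either test accepts.

In an idle frame, each test sees $Q^n\otimes\sigma$, so $\epsilon_{\rm FA}\le2\delta_1$. In the ideal experiment, the first test sees $\omega_{\mathbf YB}$. Conditioned on failure, the second test sees $\omega_{\mathbf YB}$, because $\mathbf c_0$ is independent of that event. Thus $\epsilon_{\rm MD}\le2a$.

*Decoder.* The receiver then estimates $(m,k)$ from $(\mathbf Y,B)$. In the ideal experiment without the detector, the Hayashi–Nagaoka random-coding bound [17] gives an error probability at most the last two terms of (1). By the gentle measurement lemma [18], replacing the ideal state $\Omega$ by $\sqrt T\,\Omega\sqrt T$ changes it by at most $2\sqrt a$ in trace norm. This proves (1). ∎

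*Proof of the corollary.* Use each ensemble independently on its fraction of the coordinates. Let $I_0$ and $J_0$ be the averages of the two terms of $R_0$, so that $R=I_0-J_0$.

For $\rho,\tau\succeq0$, the projector $T$ onto the positive part of $\rho-\tau$ satisfies [19]

$$\operatorname{tr}\rho(I-T)+\operatorname{tr}\tau T\le\operatorname{tr}\rho^s\tau^{\bar s}.$$

The case $s=0$ follows by a limit. Take $\rho=e^{nE_{\rm MD}}\omega_{\mathbf YB}$ and $\tau=e^{nE_{\rm FA}}Q^n\otimes\sigma$. The right side is $O(1)$, so $a=O(e^{-nE_{\rm MD}})$ for some $\delta_1=O(e^{-nE_{\rm FA}})$. We may assume that both exponents are positive. Indeed, the achievable set is closed, and for $E_{\rm FA}=0$ the detector can be omitted.

For small $\xi>0$, choose

$$\delta=1/n,\quad\theta=e^{-n(J_0+\xi)},\quad K=\lceil e^{n(J_0+2\xi)}\rceil,\quad\delta_2=e^{-n(I_0-\xi)},\quad M=\lfloor e^{n(R-4\xi)}\rfloor.$$

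The second term of (1) vanishes by the law of large numbers, and the third because $N$ is only exponential in $n$. The fifth vanishes by the quantum Stein lemma [20], applied to each of the two blocks. The other terms vanish by inspection. Let $\xi\to0$. If $N=1$, the code uses no entanglement. ∎

## Appendix B: Proof of Theorem 2

The state of $B$ does not depend on the message, and $\mathbf Y$ is generated from $\mathbf X$ alone. Therefore $I(m;\mathbf YB)=I(m;\mathbf Y|B)\le I(\mathbf X;\mathbf Y|B)$. Data processing and Fano's inequality give (3).

The receiver declares a packet with probability $p\ge1-e^\gamma\epsilon_{\rm MD}$ on $\omega^V_{\mathbf YB}$, and with probability $p'\le e^{\gamma'}\epsilon_{\rm FA}$ on $Q'\otimes\omega_B$. By data processing, the divergence in (4) is at least $d(p\|p')\ge p\log(1/p')-\log2$. This gives (4). The argument is unchanged if $B=U$ and $V$ depends on $U$. ∎

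## Appendix C: Proof of Theorem 3

Since $\psi_1=0$ and $E_{\rm MD}>0$, every $s$ satisfying (7), or its analogue for $\hat\psi_s$, is less than $1$.

### 1) Achievability

One-dimensional states with $P$ uniform on $j$ symbols give $(R_0,\Psi_s)=(\lambda\log j,\psi_s(\log j))$. Corollary 1 yields $C_{\rm cl}\ge\lambda\hat t$. If $\hat t=0$, a single codeword with the same test suffices.

Suppose that projectors $\Pi'_1,\dots,\Pi'_q$ sum to $r'I$. The projectors $\Pi_x=\bigoplus_i\Pi'_{x+i}$, with indices modulo $q$, have equal rank and the same sum. Take $P$ uniform and $\sigma_x=\Pi_x/\operatorname{tr}\Pi_x$. Then $\sigma$ is maximally mixed and $\sigma^{-1/2}\sigma_x\sigma^{-1/2}=(q/r')\Pi_x$. Also,

$$I(X;YB)=\lambda\log q+(1-\lambda)\log(q/r').$$

Since $\omega_?=(1-\lambda)\sigma$ and $\omega_x=\lambda\sigma_x/q$, (2) becomes

$$(R_0,\Psi_s)=(\lambda\log r',\psi_s(\log r')).\tag{8}$$

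If $r\in\Sigma_q$, let $r'\to r$. Corollary 1 and the closedness of the achievable set give $C_{\rm ea}\ge\lambda\log r$.

### 2) Converse for assisted codes

Let $h_k$ be the average of $H(\mathbf X_S|B)$ over the subsets $S$ of $k$ coordinates. Then $h_0=0$, and $h_{k+1}-h_k$ is nonincreasing by strong subadditivity. If $S$ is the random set of unerased coordinates, concavity gives

$$I(\mathbf X;\mathbf Y|B)=\mathbb E\,h_{|S|}\le\lambda n\,h_k/k,\qquad1\le k\le\lambda n.\tag{9}$$

In particular, every achievable rate $R$ is at most $\lambda\log q$.

Fix $\nu\in(0,\lambda]$ with $d(\nu\|\lambda)<E_{\rm MD}$, and let $k=\lfloor\nu n\rfloor$. Let $V$ and $Q'$ be $W^n$ and $Q^n$ conditioned on exactly $k$ unerased outputs. We may take $\gamma=nd(\nu\|\lambda)+o(n)$ and $\gamma'=nd(\nu\|\lambda_0)+o(n)$. The divergence in (4) equals $k\log q-h_k$. From (3), (4), and (9),

$$E_{\rm FA}\le d(\nu\|\lambda_0)+\nu(\log q-R/\lambda).$$

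By continuity, this holds for all $\nu\in[0,\lambda]$ with $d(\nu\|\lambda)\le E_{\rm MD}$. Minimizing over these $\nu$ is a convex program, with the strictly feasible point $\nu=\lambda$. Writing its Lagrange multiplier as $s/\bar s$, we find that $t=R/\lambda$ satisfies (7). This proves (b).

### 3) An integrality lemma

**Lemma 1.** *For every distribution $P$ on $q$ symbols and every $s\in[0,1]$,*

$$\sum_xP(x)\,\psi_s(-\log P(x))\le\hat\psi_s(H(P)).$$

*Proof:* The case $s=1$ is trivial, so let $s<1$. Choose $j\le q-1$ with $\log j\le H(P)\le\log(j+1)$. Put $t_1=\log(j+1)$ and $y_1=\log(1+1/j)$. With $\psi_s'$ denoting the left derivative, define

$$g(y)=\psi_s(t_1)-y\psi_s'(t_1)-\psi_s(t_1-y),\qquad c=g(y_1)/y_1>0.$$

By concavity, $g\ge0$ on $\mathbb R$. For $y\ge0$, (6) gives $g''=\bar s^2\nu(1-\nu)$, where $\log\frac{\nu}{1-\nu}$ is affine in $y$ with slope $-\bar s$. Hence $|g'''|\le g''$ on $[0,\infty)$.

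Let $u_x=(j+1)P(x)$. The claim is equivalent to $\sum_x\zeta(u_x)\le0$, where

$$\zeta(u)=u\big[\log u-g(\log u)/c\big].$$

We compare $g$ with $g_0(y)=e^y-1-y$. Since $y_1\ge2/(2j+1)$,

$$c_0:=\frac{g_0(y_1)}{y_1}=\frac1{jy_1}-1\le\frac1{2j}.$$

The ratio $g''/g_0''$ is nonincreasing on $[0,\infty)$, and both $g$ and $g_0$ vanish at $0$ together with their right derivatives. So $g/g_0$ is nonincreasing as well. This gives

$$c\le g''(0)c_0,\qquad g(y)/c\ge g_0(y)/c_0\quad(0\le y\le y_1).\tag{10}$$

For $u\ge1$, we have $u\zeta''(u)=1-(g'+g'')(\log u)/c$. This is negative, because $g'+g''$ is nondecreasing and $c<g''(0)$. Thus $\zeta$ is concave on $[1,\infty)$, and it vanishes at $1$ and $1+1/j$.

Since $\sum_xu_x=j+1$, at most $j$ of the $u_x$ exceed $1$. Let $\Delta=\sum_x(u_x-1)_+$. Padding these terms with ones and applying Jensen's inequality gives

$$\sum_{u_x>1}\zeta(u_x)\le j\,\zeta(1+\Delta/j).$$

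The remaining terms satisfy $\zeta(u_x)\le u_x\log u_x\le0$. This settles the case $\Delta\ge1$.

Let $\Delta<1$. The remaining $u_x$ lie in $[0,1]$ and sum to an integer minus $\Delta$. A convex function is maximized at a vertex of this polytope, so these terms contribute at most $(1-\Delta)\log(1-\Delta)$. Define $\zeta_0$ like $\zeta$, but from $g_0$ and $c_0$. By (10), it remains to show that

$$F(\Delta)=j\,\zeta_0(1+\Delta/j)+(1-\Delta)\log(1-\Delta)\le0.$$

We have $F(0)=F'(0)=F(1)=0$ and

$$c_0(j+\Delta)(1-\Delta)F''(\Delta)=c_0(j+1)-(1-\Delta)(1+2\Delta/j).$$

The right side is a convex quadratic that is nonpositive at $0$ and positive at $1$. So $F$ is first concave and then convex. It is nonpositive on the concave part because $F(0)=F'(0)=0$, and on the convex part because it is nonpositive at both ends. ∎

For $\boldsymbol\nu\in[0,\lambda]^q$, let $V_{\boldsymbol\nu}$ deliver the input $x$ with probability $\nu_x$ and erase it otherwise. By the convexity of $z\log z$,

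$$D(PV_{\boldsymbol\nu}\|Q)\le\sum_xP(x)\big[d(\nu_x\|\lambda_0)+\nu_x\log(qP(x))\big].$$

Together with (5) and Lemma 1, this gives

$$\min_{\boldsymbol\nu}\big\{\bar sD(PV_{\boldsymbol\nu}\|Q)+sD(V_{\boldsymbol\nu}\|W|P)\big\}\le\hat\psi_s(H(P)).\tag{11}$$

### 4) Converse for unassisted codes

Suppose that a rate $R>\lambda\hat t$ is achievable, and fix $t\in(\hat t,R/\lambda)$. By compactness, there is a $\xi>0$ such that

$$\bar sE_{\rm FA}+sE_{\rm MD}\ge\hat\psi_s(t)+2\xi\quad\text{for all }s\in[0,1].\tag{12}$$

We will erase further symbols of $\mathbf Y$ to obtain an output $\tilde{\mathbf Y}$ that the receiver can afford neither to accept nor to reject.

Let $P_i$ be the law of $X_i$ given $(U,Y^{i-1})$. From $(U,Y^{i-1})$, we choose a vector $\boldsymbol\nu_i\in[0,\lambda]^q$ as described below. If $Y_i=x$ is unerased, we set $\tilde Y_i=x$ with probability $\nu_{i,x}/\lambda$. In all other cases, $\tilde Y_i={?}$. Write $V_i=V_{\boldsymbol\nu_i}$ and

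$$a_i=D(P_iV_i\|Q),\qquad b_i=D(V_i\|W|P_i).$$

*Choice of $\boldsymbol\nu_i$.* Define the remaining budgets

$$\mathsf a_i=n(E_{\rm FA}-2\xi)-\sum_{l\le i}a_l,\qquad\mathsf b_i=n(E_{\rm MD}-2\xi)-\sum_{l\le i}b_l,\qquad T_i=nt-\sum_{l\le i}H(P_l).$$

Extend $\hat\psi_s$ by the constant $\hat\psi_s(0)$ to negative arguments, which keeps it concave and nonincreasing. Put $\Phi_i(s)=(n-i)\hat\psi_s(T_i/(n-i))$ for $i<n$, and $\Phi_n=0$. As long as $T_i\le(n-i)\log q$, we maintain

$$\bar s\,\mathsf a_i+s\,\mathsf b_i\ge\Phi_i(s)\quad\text{for all }s\in[0,1].\tag{13}$$

For $i=0$, this is (12). If $T_i\le(n-i)\log q$, then

$$\Phi_{i-1}(s)\ge\hat\psi_s(H(P_i))+\Phi_i(s),$$

by concavity when $i<n$ and by monotonicity when $i=n$. So, by (11), for each $s$ some $\boldsymbol\nu_i$ satisfies (13) at that $s$. The right side of (13) minus its left side is continuous, convex in $\boldsymbol\nu_i$, and concave in $s$. By the minimax theorem, one $\boldsymbol\nu_i$ works for all $s$. Once $T_i>(n-i)\log q$, we choose $\boldsymbol\nu_i$ arbitrarily.

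On the event $\mathcal G=\{T_n\le0\}$, the condition $T_i\le(n-i)\log q$ holds for every $i$. Hence $\mathsf a_n\ge0$ and $\mathsf b_n\ge0$ on $\mathcal G$. By (3),

$$\lambda\sum_i\mathbb EH(P_i)=I(\mathbf X;\mathbf Y|U)\ge nR-o(n).$$

Since $H(P_i)\le\log q$, the probability of $\mathcal G$ is at least $(R/\lambda-t)/\log q-o(1)$.

*Change of measure.* Let $\mathcal F_i$ be generated by $(U,Y^i,\tilde Y^i)$, and $\mathcal F_i'$ by $\mathcal F_i$ and $\mathbf X$. Then $\tilde Y_i$ has law $P_iV_i$ given $\mathcal F_{i-1}$, and law $V_i(\cdot|X_i)$ given $\mathcal F'_{i-1}$. Put

$$L_1=\sum_i\log\frac{P_iV_i(\tilde Y_i)}{Q(\tilde Y_i)},\qquad L_2=\sum_i\log\frac{V_i(\tilde Y_i|X_i)}{W(\tilde Y_i|X_i)},\qquad L_3=\sum_{i:\,Y_i\ne?}\frac{d(\nu_{i,Y_i}\|\lambda)}{\lambda}.$$

The sums $L_1-\sum_ia_i$ and $L_3-\sum_ib_i$ consist of martingale differences for $(\mathcal F_i)$. The sum $L_2-L_3$ consists of martingale differences for $(\mathcal F_i')$. All increments have uniformly bounded second moments, because $p\log^2p$ is bounded on $[0,1]$. By Chebyshev's inequality and the bound on $\mathcal G$, the event

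$$\mathcal E=\{L_1\le n(E_{\rm FA}-\xi),\ L_2\le n(E_{\rm MD}-\xi)\}$$

has probability bounded away from zero.

Let $f(u,\mathbf y)$ be the probability that the receiver declares a packet. Successive conditioning in the two filtrations gives

$$\mathbb E\big[f(U,\tilde{\mathbf Y})e^{-L_1}\big]\le\epsilon_{\rm FA},\qquad\mathbb E\big[(1-f(U,\tilde{\mathbf Y}))e^{-L_2}\big]\le\epsilon_{\rm MD}.$$

Therefore

$$\Pr[\mathcal E]\le e^{n(E_{\rm FA}-\xi)}\epsilon_{\rm FA}+e^{n(E_{\rm MD}-\xi)}\epsilon_{\rm MD}\to0.$$

This contradiction proves (a).

### 5) Strict gain

Let $j<r<j+1$ with $j\le q-2$. Since $\hat\psi_s\le\psi_s$, with equality at $\log j$, and $\psi_s$ is strictly decreasing, we have $\log j<\hat t<\log(j+1)$. Choose $s<1$ with $\bar sE_{\rm FA}+sE_{\rm MD}\le\hat\psi_s(\hat t)$.

By strict concavity, the linear interpolation of $\psi_s$ at $\log j$, $\log(j+\frac12)$, and $\log(j+1)$ exceeds $\hat\psi_s$ at $\hat t$. It therefore exceeds $\bar sE_{\rm FA}+sE_{\rm MD}$ at some $t>\hat t$. By (8), Corollary 1, and part (a), $C_{\rm ea}\ge\lambda t>C_{\rm cl}$. ∎

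## Appendix D: Proof of Theorem 4

Let $L$ be a large integer, and put

$$\ell=\lceil L^{1/3}\rceil,\qquad k=\lceil L^{3/4}\rceil,\qquad c=L^{4/5},\qquad J=\lfloor e^c\rfloor.$$

In this appendix, $o(1)$ refers to $L\to\infty$. Let $\mathcal Z=(\{1,\dots,L\}^2\times\{\pm1\})^\ell$, with uniform law $\mu$. Note that $\log|\mathcal Z|=o(c)$. For $v\in\{\pm1\}^L$, let $\mu_v$ be the law of $\ell$ independent triples $(i,j,v_iv_j)$ with $(i,j)$ uniform.

*A sampling property.* This step follows the idea of [13]. Let $\mathcal A\subset\{\pm1\}^L$ have density $p\ge e^{-c}$, and let $\mu_{\mathcal A}$ be the average of $\mu_v$ over $\mathcal A$. For independent uniform $v,v'\in\mathcal A$, put $\varrho=\langle v,v'\rangle/L$. Then

$$1+\chi^2(\mu_{\mathcal A}\|\mu)=\mathbb E(1+\varrho^2)^\ell.$$

By hypercontractivity [21], a $\tau$-correlated pair of uniform vectors falls in two given sets of density $p$ with probability at most $p^{2/(1+\tau)}$. Applying this to $\mathcal A$ and $\pm\mathcal A$ gives

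$$\mathbb E\prod_i(1\pm\tau v_iv_i')\le e^{2c\tau}.$$

The product is at least $e^{L\tau^2/2}$ when $\pm\varrho\ge\tau$. For $\tau=8c/L$, it follows that $\Pr[|\varrho|\ge\tau]\le2e^{-16L^{3/5}}$. Hence

$$\chi^2(\mu_{\mathcal A}\|\mu)\le e^{\ell\tau^2}-1+2^{\ell+1}e^{-16L^{3/5}}=:\xi^2=o(1).$$

So $\mu_{\mathcal A}$ is within $\xi$ of $\mu$ in total variation. Consequently, for every $\mathcal T\subset\mathcal Z$, the set

$$\mathcal A_{\mathcal T}=\{v:\mu_v(\mathcal T)>\mu(\mathcal T)+\xi\}$$

has density less than $e^{-c}$.

Draw $v^{(1)},\dots,v^{(J)}$ independently and uniformly. The probability that some $\mathcal A_{\mathcal T}$ contains $|\mathcal Z|$ of them is at most $2^{|\mathcal Z|}/|\mathcal Z|!<1$. Fix a choice for which this does not happen.

*The channel.* On input $x\in\{1,\dots,J\}$, the channel outputs $x$ with probability $1-2/L$, a sample from $\mu_{v^{(x)}}$ with probability $1/L$, and "?" with probability $1/L$. Its capacity is $C=(1-o(1))c$. The idle output is "?" or a sample from $\mu$, each with probability $1/2$. Take

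$$E_{\rm FA}=(1-\eta/2)\log2,\qquad E_{\rm MD}=1+\log(L|\mathcal Z|).$$

*Assisted codes.* Take $P$ uniform, and let $\sigma_x$ be $k$ copies of the pure state $v^{(x)}/\sqrt L$. For pure states, $\mathbb E\|\sigma^{-1/2}\sigma_X\sigma^{-1/2}\|=\operatorname{rank}\sigma\le L^k$. By Jensen's inequality,

$$R_0\ge I(X;Y)-k\log L=(1-o(1))c.$$

With $\mu$-probability $1-o(1)$, the $2\ell$ indices in $z\in\mathcal Z$ are distinct. In that case, let $\Pi_z$ project onto the vectors $u$ with $u_i=bu_j$ for every triple $(i,j,b)$ of $z$. Then $\omega_z^0\preceq\Pi_z^{\otimes k}$. For each $x$,

$$\operatorname{tr}[\Pi_z^{\otimes k}\sigma_x]=(1-2w/L)^k,$$

where $w$ counts the triples violated by $v^{(x)}$. Under $\mu$, given the indices, $w$ is binomial with parameters $\ell$ and $1/2$. Since $k\ell/L\to\infty$, the mean of this trace is $o(1)$, uniformly in $x$. Thus $\Psi_0\ge\log2-o(1)$. Corollary 1 with $s=0$ gives $C_{\rm ea}\ge(1-o(1))c$.

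*Unassisted codes.* Let $P_i$ be the law of $X_i$ given $(U,X^{i-1})$. Put $\bar\mu_i=\sum_xP_i(x)\mu_{v^{(x)}}$, and let $\tau_i$ be its total variation distance from $\mu$. At time $i$, let the auxiliary channel $V$ draw $z$ from $\mu_{v^{(X_i)}}$. It outputs $z$ with probability $\frac12\min\{1,\mu(z)/\bar\mu_i(z)\}$, and "?" otherwise.

Given $U$ and the past inputs and outputs, this output has mass at most $Q(z)$ at each $z\in\mathcal Z$, and mass $(1+\tau_i)/2$ at "?". Its divergence from $Q$ is therefore at most

$$\frac{1+\tau_i}2\log(1+\tau_i)\le\tau_i\log2.$$

By the chain rule and convexity, the divergence in (4), with $Q'=Q^n$, is at most $\sum_i\mathbb E[\tau_i]\log2$.

Let $\mathcal T$ satisfy $\bar\mu_i(\mathcal T)-\mu(\mathcal T)=\tau_i$, and put $p_i=P_i[v^{(X)}\in\mathcal A_{\mathcal T}]$. Then $\tau_i\le\xi+p_i$. Since fewer than $|\mathcal Z|$ inputs lie in $\mathcal A_{\mathcal T}$,

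$$H(P_i)\le\log(2|\mathcal Z|)+(1-p_i)c.$$

Hence $\tau_i\le1-H(P_i)/c+o(1)$. Also, $\sum_i\mathbb EH(P_i)=H(\mathbf X|U)\ge I(\mathbf X;\mathbf Y|U)$.

The channel $V$ uses only transitions that have probability at least $1/(L|\mathcal Z|)$ under $W$. So Theorem 2 applies with $\gamma=n(E_{\rm MD}-1)$ and $\gamma'=0$. Letting $n\to\infty$ gives

$$E_{\rm FA}\le\big(1-C_{\rm cl}/c+o(1)\big)\log2.$$

Thus $C_{\rm cl}\le(\eta/2+o(1))c$. Taking $L$ large completes the proof. ∎
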